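\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf $\mathcal{L}_2$ State Estimation from Sporadic Measurements: Exact Convex Conditions for Linear Plants and for Networks of Lipschitz Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies state estimation, with prescribed decay rate and $\mathcal L_2$-gain, for Lipschitz nonlinear plants whose output is sampled sporadically. Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech gave sufficient, nonconvex matrix inequalities for this problem. We give a convex sufficient condition, together with an observer that re-evaluates the nonlinearity along its revised estimate of the past. Up to arbitrarily small changes of the rate and the gain, the condition is also necessary, among all causal observers, in two cases. The first is that of linear plants. The second is that of guarantees holding with the same constants for any number of independently sampled copies of the plant, coupled by any nonlinearity, possibly time varying, with the given Lipschitz constant. The earlier inequalities give guarantees of this kind. In both cases the optimal rate and the optimal gain can be approached simultaneously, and the condition reduces without loss to finitely many linear matrix inequalities. On second-order plants, the resulting gain can be smaller by an arbitrarily large factor than that of every output injection observer designed from the Lipschitz constant alone.
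\end{abstract}

\section{Introduction}
\subsection{Background}
When a sensor communicates over a network, its readings reach the estimator at isolated and irregular times. Often only a lower bound $T_1$ and an upper bound $T_2$ on the intersample time are known. The designer then needs to know which convergence speed and which disturbance attenuation can be guaranteed.

Most observers for this setting consist of a copy of the plant and an output injection, and they form two families. In the first, the injection is impulsive, with gains that may depend on the sampling intervals \cite{Etienne17,Sferlazza}. In the second, it acts between samples and comes from a holder or an output predictor \cite{Karafyllis,Raff}. For Lipschitz plants, Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech \cite[Theorems 1 and 2]{FGST} designed the intersample dynamics together with the observer gain. Their matrix inequalities guarantee a decay rate, input-to-state stability, and an $\mathcal L_2$-gain. Further conditions for perturbed Lipschitz plants appear in \cite{Etienne19}, and the two families are combined, for linear plants, in \cite{FS}. For uncertain sampling, these works give sufficient conditions within a fixed observer structure.

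Exact results are available for linear plants. The $\mathcal H_\infty$ filter for given sampling times is classical \cite{Sun,Hassibi}, and \cite{Mirkin} treats arbitrary sampling patterns when the sampler itself can be designed. For nonlinear plants, moving horizon estimators are robustly stable under detectability conditions \cite{Schiller}, and they can be computed by iterating quadratic programs under a local contraction condition \cite{Kamaldar}. To the best of our knowledge, these results do not identify the best attainable $\mathcal L_2$-gain for Lipschitz plants.

\subsection{Contribution}
We replace the matrix inequalities of \cite{FGST} by a convex condition, Assumption~\ref{ass}. In \cite{FGST} the Lipschitz bound is weighted by one constant multiplier. Here, the multiplier attached to a past instant may \emph{increase} as measurements arrive. Our results are the following.
\begin{itemize}
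\item The condition yields an explicit observer with the prescribed rate and gain (Theorem~\ref{th:suff}).
\item Up to arbitrarily small changes of rate and gain, it is necessary for any guarantee, by any causal observer, that holds uniformly over networks of independently sampled copies of the plant (Theorem~\ref{th:exact}). The nonlinearity coupling the copies may be time varying; time-invariant ones suffice under a nonperiodicity hypothesis. The matrix inequalities of \cite{FGST} give such a uniform guarantee (Proposition~\ref{prop:old}).
\item For linear plants it is necessary, in the same sense, for the plant itself (Theorem~\ref{th:lin}).
\item There is no tradeoff between rate and gain, as long as the remaining constants in the error bounds are left free (Corollary~\ref{cor:rect}).
\item The condition is equivalent to the feasibility of one member of a family of finite systems of linear matrix inequalities (LMIs) (Theorem~\ref{th:lmi}).
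\end{itemize}
We do not claim that the condition is necessary for one individual nonlinear plant.

Several ideas are borrowed. That a multiplier test may become exact once the plant is replicated was shown by Kharitenko and Scherer \cite{KS} for the stability of discrete-time Lur'e systems. Related arguments appear in \cite{MT} and, in optimization, in \cite{DT}. Estimating by keeping an indefinite quadratic function nonnegative is the principle of linear $\mathcal H_\infty$ filtering \cite{Hassibi}. Averaging over staggered windows is used in online optimization \cite{Lin}. What we add is the class of increasing multipliers, the observer that realizes them, and the matching lower bound.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} constructs the observer and proves sufficiency and necessity. Section~\ref{sec:lmi} derives the LMIs, and Section~\ref{sec:ex} compares the results with \cite{FGST} in two examples.

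\smallskip
\noindent{\bf Notation}: We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ stands for the spectral norm of a matrix or the norm of a Hilbert space, and $\|f\|_I$ for the $\mathcal L_2$ norm of $f$ on an interval $I$. We set $n_+=\max\{n,0\}$. A \emph{multiplier} is a bounded, measurable, nonnegative scalar function. Constant functions count as periodic.

\subsection{Preliminaries}
A \emph{quadratic function} $J$ on a real Hilbert space is the sum of a bounded quadratic form $Q$, its \emph{quadratic part}, and a continuous affine function. If $J\ge0$, then $Q\ge0$. If $Q(X)\ge\delta\|X\|^2$ with $\delta>0$, then $J$ has a unique minimizer $\hat X$, and $J(X)=J(\hat X)+Q(X-\hat X)$.

We also use Kirszbraun's theorem \cite{Kirszbraun}: an $\ell$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has an $\ell$-Lipschitz extension to the whole space.

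\section{Problem Statement and Outline of Proposed Observer}\label{sec:prob}
\subsection{System Description}
The plant is
\begin{equation}\label{plant}
\dot z=Az+B\psi(t,Sz)+Nw,\qquad y_k=Cz(t_k)+\eta_k,
\end{equation}
with state $z\in\R^{n_z}$, locally square integrable disturbance $w$, and measurement noise $\eta_k$. The function $\psi$ is known, continuous, and $\ell$-Lipschitz in its second argument, with $\ell>0$. In \cite{FGST} it does not depend on $t$. We assume $S\ne0$ and represent linear plants by $B=0$. The sequence $\sigma=(t_k)_{k\ge1}$ belongs to the set $\Sigma$ defined by
\[
0\le t_1\le T_2,\qquad T_1\le t_{k+1}-t_k\le T_2,
\]
where $0<T_1\le T_2$. If the time origin is moved forward and earlier samples are discarded, the sequence remains in $\Sigma$.

A \emph{network} consists of $m\ge1$ nodes
\[
\dot z^i=Az^i+B\psi^i(t,Sz^1,\dots,Sz^m)+Nw^i,\qquad i=1,\dots,m,
\]
where $\psi=(\psi^1,\dots,\psi^m)$ is continuous and $\ell$-Lipschitz in $(Sz^1,\dots,Sz^m)$. Each output $Cz^i$ is sampled, with noise, along its own sequence in $\Sigma$. The case $m=1$ is \eqref{plant}. We use the notation of \eqref{plant} for networks too: matrices act node by node on stacked vectors, and sums over $t_k$ include the samples of all nodes.

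An \emph{observer} is any rule that produces an estimate $\hat z(t)$, measurable in $t$, from an initial guess $\hat z_0$ and the time-stamped samples taken before $t$. The rule may depend on $\psi$ in any way. Let $\tilde z=z-\hat z$ and $\tilde z_0=z(0)-\hat z_0$, and let $C_p\tilde z$ be the performance output.

\begin{problem}\label{prob}
Given $\lambda,\gamma>0$, find an observer and $c>0$ such that, for all initial data, disturbances, noises, sampling sequences, and $t\ge0$,
\begin{align}
|\tilde z(t)|^2&\le c\Big(e^{-2\lambda t}|\tilde z_0|^2+\int_0^te^{-2\lambda(t-s)}|w(s)|^2ds+\sum_{t_k<t}e^{-2\lambda(t-t_k)}|\eta_k|^2\Big),\tag{P1}\\
\|C_p\tilde z\|_{[0,t]}^2&\le\gamma^2\|w\|^2_{[0,t]}+c\Big(|\tilde z_0|^2+\sum_{t_k<t}|\eta_k|^2\Big).\tag{P2}
\end{align}
\end{problem}
We call a solution a \emph{$(\lambda,\gamma,c)$-observer}. Its estimation error has the three properties requested in \cite[Problem 1]{FGST}: decay at rate $\lambda$, boundedness under bounded inputs, and $\mathcal L_2$-gain at most $\gamma$.

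\begin{definition}
The pair $(\lambda,\gamma)$ is \emph{uniformly attainable} if there exists $c$ such that every network admits a $(\lambda,\gamma,c)$-observer.
\end{definition}

The design in \cite{FGST} has this property. It uses the observer
\begin{equation}\label{old}
\dot{\hat z}=A\hat z+B\psi(t,S\hat z)+L\theta,\qquad\dot\theta=H\theta,\qquad\theta(t_k^+)=y_k-C\hat z(t_k)
\end{equation}
and the function $V=\tilde z\tr P_1\tilde z+e^{\delta_0\tau}\tilde\theta\tr P_2\tilde\theta$. Here $P_1,P_2$ are positive definite, $\delta_0>0$, $\tilde\theta=C\tilde z-\theta$, and $\tau\in[0,T_2]$ is the time to the next sample. The inequalities $\mathcal M(0)\le0$, $\mathcal M(T_2)\le0$ of \cite[Theorem 2]{FGST} state that, for a constant $\chi>0$,
\begin{equation}\label{olddiss}
\dot V+2\lambda V+|C_p\tilde z|^2+\chi\big(\ell^2|S\tilde z|^2-|\zeta|^2\big)\le\gamma^2|w|^2
\end{equation}
between samples, when $\psi(t,Sz)-\psi(t,S\hat z)$ is replaced by a free variable $\zeta$.

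\begin{proposition}\label{prop:old}
If the inequalities of \cite[Theorem 2]{FGST} are feasible for $(\lambda,\gamma)$, then $(\lambda,\gamma)$ is uniformly attainable.
\end{proposition}
\begin{proof}
Apply the injection in \eqref{old} at each node, with $\theta(0)=0$, and sum \eqref{olddiss} over the nodes. The terms multiplied by $\chi$ have a nonnegative sum and can be dropped. At a sample, $\tilde\theta$ is reset to $-\eta_k$, so $V$ grows by at most $e^{\delta_0T_2}\|P_2\||\eta_k|^2$. Integration gives (P1) and (P2) with $c$ independent of $m$ and $\psi$.
\end{proof}

\subsection{Outline of the Proposed Solution}
The observer \eqref{old} evaluates $\psi$ once at each instant. Later samples may show that $S\hat z(s)$ was a poor estimate of $Sz(s)$, but the evaluation is never repeated. Our observer repeats it, over windows of finite length $W$.

For this purpose, let $\X$ be the Hilbert space of triples $X=(x(0),w,\zeta)$, with $w,\zeta\in\mathcal L_2[0,W]$ and $\|X\|^2=|x(0)|^2+\|w\|^2+\|\zeta\|^2$. With $X$ we associate the solution $x$ of the \emph{linear} system $\dot x=Ax+B\zeta+Nw$, and the quantities
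\[
q_X(s)=\ell^2|Sx(s)|^2-|\zeta(s)|^2,\qquad Y_{\sigma,r}(X)=\sum_{t_k<r}|Cx(t_k)|^2 .
\]
When $[0,W]$ is divided into cells of equal length $d$, we write $\bar X$ for the triple obtained by replacing $w$ and $\zeta$ with their cell averages. Lemma~\ref{lem:M} in the Appendix gives an explicit constant $M$, depending on $W$, such that
\begin{equation}\label{M}
|x(s)|\le M\|X\|,\qquad|x(s)-x(s')|\le M\sqrt{|s-s'|}\,\|X\|,\qquad|x(s)-\bar x(s)|\le M\sqrt d\,\|X\|.
\end{equation}
In particular, weak convergence in $\X$ implies uniform convergence of the states.

The observer has two layers, built from the same recursion on $\X$. The first computes estimates at the multiples of a step $h$, called \emph{anchors}, and sets the decay rate. The second starts a window at each anchor and averages the windows that are active. It sets the $\mathcal L_2$-gain.

\section{Construction of the Observer and Main Results}\label{sec:main}
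\subsection{Estimation over a Finite Window}
A \emph{task} on $[0,W]$ consists of weights $a,\beta>0$, a bounded measurable weight $g\ge0$, deadlines $0\le r_1\le\dots\le r_p\le W$, and bounded linear maps $E_1,\dots,E_p$ from $C([0,W],\R^{n_z})$ into Hilbert spaces. At stage $j$, one must estimate $E_jz$ from a guess $\xi$ of $z(0)$ and the samples taken before $r_j$. Define
\[
D_{j,\sigma}(X)=a|x(0)|^2+\int_0^Wg|w|^2+\beta Y_{\sigma,r_j}(X)-\sum_{i\le j}\|E_ix\|^2 .
\]

\begin{definition}
A \emph{certificate with margin} $\delta\in\R$ is a list of multipliers $\chi_1\le\dots\le\chi_p$ on $[0,W]$ such that
\begin{equation}\label{cert}
D_{j,\sigma}(X)-\int_0^W\chi_jq_X\ge\delta\|X\|^2\qquad\forall j\le p,\ \sigma\in\Sigma,\ X\in\X .
\end{equation}
\end{definition}

Given a certificate and a network, set $r_0=0$, $\chi_0=0$, and $\nu_j=\chi_j-\chi_{j-1}\ge0$. On $\X^m$, let
\[
J_0(X)=a|x(0)-\xi|^2+\int_0^Wg|w|^2,\qquad G_j(X)=\ell^2\int_0^W\nu_j|Sx|^2+\|E_jx\|^2,
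\]
and consider, for $j=1,\dots,p$, the recursion
\begin{subequations}\label{rec}
\begin{align}
F_j(X;X')&=J_{j-1}(X)+\beta\sum_{r_{j-1}\le t_k<r_j}|y_k-Cx(t_k)|^2+\int_0^W\nu_j(s)|\zeta(s)-\psi(s,Sx'(s))|^2ds,\\
\hat X_j&=\operatorname*{argmin}_{X}F_j(X;\hat X_j),\label{fix}\\
J_j(X)&=F_j(X;\hat X_j)-G_j(X-\hat X_j).
\end{align}
\end{subequations}
Thus $\nu_j(s)$ is the weight given at stage $j$ to a new evaluation of $\psi$ at time $s$.

\begin{lemma}\label{lem:rec}
Let the certificate have margin $\delta>0$. Then \eqref{fix} has a unique solution, and the iteration $X'\mapsto\operatorname{argmin}F_j(\cdot\,;X')$ converges to it geometrically from any starting point. Moreover, the true trajectory $Z=(z(0),w,\psi(\cdot,Sz))$ satisfies
\begin{equation}\label{window}
\sum_{i\le j}\|E_i(z-\hat x_i)\|^2+\delta\|Z-\hat X_j\|^2\le a|z(0)-\xi|^2+\int_0^Wg|w|^2+\beta\sum_{t_k<r_j}|\eta_k|^2 .
\end{equation}
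\end{lemma}
\begin{proof}
We have $J_0\ge0$. Assume inductively that $J_{j-1}\ge0$. The quadratic part $R$ of $F_j(\cdot\,;X')$ does not depend on $X'$, and $R(X)\ge\int\nu_j|\zeta|^2$. By \eqref{rec}, $R-G_j$ is the sum over the nodes of the left-hand side of \eqref{cert}. Hence
\begin{equation}\label{RG}
R(X)-G_j(X)\ge\delta\|X\|^2 .
\end{equation}
Therefore $\sqrt R$ is an equivalent norm on $\X^m$, and $G_j\le\kappa R$ for some $\kappa<1$.

Let $U$ be the difference between the minimizers of $F_j(\cdot\,;X')$ and $F_j(\cdot\,;X'')$, and let $\zeta_U$ be its last component. Subtracting the optimality conditions in the direction $U$ gives
\[
R(U)=\int_0^W\nu_j\,\zeta_U\tr\big(\psi(s,Sx')-\psi(s,Sx'')\big)ds\le\sqrt{R(U)}\sqrt{G_j(X'-X'')}.
\]
So $R(U)\le\kappa R(X'-X'')$, and the first claim follows from the contraction principle. Since $F_j\ge0$, \eqref{RG} yields
\begin{equation}\label{Jpos}
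J_j(X)=F_j(\hat X_j;\hat X_j)+(R-G_j)(X-\hat X_j)\ge\delta\|X-\hat X_j\|^2,
\end{equation}
which closes the induction. Finally, the Lipschitz bound and $\nu_j\ge0$ give
\[
J_j(Z)\le J_{j-1}(Z)+\beta\sum_{r_{j-1}\le t_k<r_j}|\eta_k|^2-\|E_j(z-\hat x_j)\|^2 .
\]
Summing over the stages and using \eqref{Jpos} at $X=Z$ proves \eqref{window}.
\end{proof}

The estimates $\hat X_1,\dots,\hat X_j$ do not depend on the disturbance after $r_j$. Hence, when \eqref{window} is used to bound errors up to a time $t\ge r_j$, we may set $w=0$ after $t$. We do so below without further comment.

\subsection{Sufficient Conditions}
\begin{assumption}\label{ass}
Let $\lambda,\gamma>0$ be given. There exist $h>0$, an integer $K\ge1$, positive numbers $\alpha,\beta,\delta,\bar g$, $a_1,\dots,a_K$, $g_0,\dots,g_{K-1}$, and multipliers $\chi_1\le\dots\le\chi_K$ and $\mu_1,\dots,\mu_K$ on $[0,W]$, where $W=Kh$, such that for all $j\in\{1,\dots,K\}$, $\sigma\in\Sigma$, and $X\in\X$,
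\begin{align}
\|C_px\|^2_{[0,jh]}+\int_0^W\chi_jq_X+\delta\|X\|^2&\le\alpha|x(0)|^2+\bar g\|w\|^2+\beta Y_{\sigma,(j-1)h}(X),\tag{A1}\\
\alpha|x(jh)|^2+\int_0^W\mu_jq_X+\delta\|X\|^2&\le a_j|x(0)|^2+\sum_{i=1}^Kg_{|j-i|}\|w\|^2_{[(i-1)h,ih]}+\beta Y_{\sigma,jh}(X),\tag{A2}
\end{align}
and, with $\rho=e^{-2\lambda W}$,
\begin{equation}
a_K<\alpha\rho,\qquad\bar g+\frac{g_0+\dots+g_{K-1}}{K(1-\rho)}<\gamma^2.\tag{A3}
\end{equation}
\end{assumption}

For fixed $\lambda,h,K$, these conditions are affine in $\gamma^2$ and in all the other unknowns. Item (A1) is a certificate for the task with $K$ stages, deadlines $r_j=(j-1)h$, and $E_jx=C_px|_{[(j-1)h,jh)}$. For each $j$, item (A2) is a certificate for the one-stage task with deadline $jh$ and $E_1x=\sqrt\alpha\,x(jh)$. The observer is defined as follows.
\begin{enumerate}
\item \emph{Anchors.} Set $\xi_0=\hat z_0$. For $n\ge1$, let $j=\min\{n,K\}$. Run \eqref{rec} for the $j$th certificate in (A2), with time origin $(n-j)h$ and guess $\xi_{n-j}$. Let $\xi_n$ be the resulting estimate of $z(nh)$.
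\item \emph{Windows.} For $n\ge0$, run \eqref{rec} for the certificate (A1), with time origin $nh$ and guess $\xi_n$. Set $\hat z^{[n]}(nh+s)=\hat x_j(s)$ for $s\in[(j-1)h,jh)$.
\item \emph{Average.} For $n\ge1-K$, let $I_n=[nh,nh+W)\cap[0,\infty)$. Each $t\ge0$ lies in exactly $K$ of these intervals. Set
\begin{equation}\label{obs}
\hat z(t)=\frac1K\sum_{n:\,t\in I_n}\hat z^{[n_+]}(t).
\end{equation}
\end{enumerate}
The estimate \eqref{obs} is determined by the last $K$ anchors and the samples of the last $W$ time units. No future sampling time is used.

\begin{theorem}\label{th:suff}
Let Assumption~\ref{ass} hold. Then there exist $\lambda'>\lambda$, $\gamma'<\gamma$, and $c$ such that \eqref{obs} is a $(\lambda',\gamma',c)$-observer for every network. In particular, it solves Problem~\ref{prob} for \eqref{plant}.
\end{theorem}
\begin{proof}
Pick $\lambda'>\lambda$ with $a_K\le\alpha e^{-2\lambda'W}$, and let $\gamma'^2$ be the left-hand side of the second inequality in (A3). Set $e_n=|z(nh)-\xi_n|^2$. Let $\mathsf w_i$ and $\mathsf n_i$ be the energies of $w$ and $\eta$ on $[(i-1)h,ih)$. All constants below are independent of the network.

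We begin with (P1). By Lemma~\ref{lem:rec} and (A2), for $n\ge1$ and $j=\min\{n,K\}$,
\begin{equation}\label{anchor}
\alpha e_n\le a_je_{n-j}+\sum_{l=0}^{j-1}(g_l\mathsf w_{n-l}+\beta\mathsf n_{n-l}).
\end{equation}
Iterating in steps of $K$ gives, for some $c_1$,
\begin{equation}\label{anchor2}
e_n\le c_1\Big(e^{-2\lambda'nh}e_0+\sum_{i=1}^ne^{-2\lambda'(n-i)h}(\mathsf w_i+\mathsf n_i)\Big).
\end{equation}
By Lemma~\ref{lem:rec}, (A1), and \eqref{M}, for $n\ge0$ and $t\in I_n$,
\[
|z(t)-\hat z^{[n]}(t)|^2\le\frac{M^2}{\delta}\Big(\alpha e_n+\bar g\|w\|^2_{[nh,t]}+\beta\sum_{nh\le t_k<t}|\eta_k|^2\Big).
\]
Since $t-nh<W$, this bound, \eqref{anchor2}, and convexity of the squared norm give (P1) with rate $\lambda'$.

For (P2), by causality we may assume that $w$ and $\eta$ vanish from time $t$ on. Lemma~\ref{lem:rec} and (A1) give, for every $n\ge1-K$,
\[
\|C_p(z-\hat z^{[n_+]})\|^2_{I_n}\le\alpha e_{n_+}+\bar g\|w\|^2_{I_n}+\beta\sum_{t_k\in I_n}|\eta_k|^2 .
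\]
Summing over $n$ and using convexity,
\begin{equation}\label{avg}
\|C_p\tilde z\|^2_{[0,\infty)}\le\bar g\sum_i\mathsf w_i+\beta\sum_i\mathsf n_i+\alpha e_0+\frac\alpha K\sum_{n\ge1}e_n .
\end{equation}
The last series converges by \eqref{anchor2}. Summing \eqref{anchor} and using $a_K\le\alpha\rho$,
\[
\alpha(1-\rho)\sum_{n\ge1}e_n\le e_0\sum_{j=1}^Ka_j+\Big(\sum_{l=0}^{K-1}g_l\Big)\sum_i\mathsf w_i+K\beta\sum_i\mathsf n_i .
\]
After substitution in \eqref{avg}, the coefficient of $\sum_i\mathsf w_i$ is $\gamma'^2$. This proves (P2).
\end{proof}

\subsection{Necessary Conditions}
Let $\Sigma_0\subset\Sigma$ be nonempty. We call a task \emph{solvable on $\Sigma_0$} if the following holds for every network and every assignment of sequences from $\Sigma_0$ to its nodes. There exist estimates $\hat v_j$, which are functions of $\xi$ and of the samples taken before $r_j$, such that for all $z(0),\xi,w,\eta$,
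\begin{equation}\label{solv}
\sum_{j=1}^p\|E_jz-\hat v_j\|^2\le a|z(0)-\xi|^2+\int_0^Wg|w|^2+\beta\sum_{t_k<r_p}|\eta_k|^2 .
\end{equation}
These functions may depend on the assigned sequences. The next result is the converse of Lemma~\ref{lem:rec}.

\begin{lemma}\label{lem:dual}
If a task is solvable on $\Sigma_0$, then for each $\epsilon>0$ there exist multipliers $\chi_1\le\dots\le\chi_p$ satisfying \eqref{cert} with $\delta=-\epsilon$ for all $\sigma\in\Sigma_0$. If $t\mapsto Se^{At}$ is not periodic, it suffices to assume solvability for networks with time-invariant $\psi$.
\end{lemma}
\begin{proof}
A \emph{family} is a finite list of triples $(j_i,\sigma_i,X_i)\in\{1,\dots,p\}\times\Sigma_0\times\X$. Its \emph{value} is $\sum_iD_{j_i,\sigma_i}(X_i)$, and its \emph{tails} are the functions
\[
\Theta_j(s)=\sum_{i:\,j_i\ge j}q_{X_i}(s),\qquad j=1,\dots,p .
\]

\emph{Step 1: If every $\zeta_i$ is Lipschitz and every tail is positive on $[0,W]$, then the value is nonnegative.}

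Fix an integer $P\ge2$. Create one node for each pair $(i,u)$ with $u\in\{1,\dots,P\}^{j_i}$, and sample it along $\sigma_i$. For a word $\omega\in\{1,\dots,P\}^p$, call $(i,u)$ \emph{active} if $u$ is a prefix of $\omega$. There is one active node for each $i$. Define $(z_\omega,w_\omega,\zeta_\omega)$ by letting each active node $(i,u)$ follow $X_i$ and keeping the other nodes at zero.

We first find one nonlinearity that generates all these trajectories. If $\omega$ and $\omega'$ first differ at position $j$, their active nodes differ exactly when $j_i\ge j$. Hence
\[
\ell^2|Sz_\omega(s)-Sz_{\omega'}(s)|^2-|\zeta_\omega(s)-\zeta_{\omega'}(s)|^2=2\Theta_j(s)>0 .
\]
It follows that, for $\Gamma$ large enough and all $\omega,\omega'$ and $s,s'\in[0,W]$,
\begin{equation}\label{interp}
|\zeta_\omega(s)-\zeta_{\omega'}(s')|^2\le\ell^2\big(|Sz_\omega(s)-Sz_{\omega'}(s')|^2+\Gamma^2|s-s'|^2\big).
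\end{equation}
Indeed, for $\omega=\omega'$ this holds because $\zeta_\omega$ is Lipschitz. For $\omega\ne\omega'$ it holds by uniform continuity when $|s-s'|$ is small, and by boundedness otherwise. Kirszbraun's theorem gives an $\ell$-Lipschitz map $\Psi$ with $\Psi(\Gamma s,Sz_\omega(s))=\zeta_\omega(s)$. With $\psi(s,v)=\Psi(\Gamma s,v)$, each $z_\omega$ is the solution of the network under the disturbance $w_\omega$.

If $Se^{At}$ is not periodic, then $t\mapsto Se^{At}$ is injective and its derivative never vanishes. By compactness, $\Gamma'\|Se^{As}-Se^{As'}\|_F\ge\Gamma|s-s'|$ on $[0,W]^2$ for some $\Gamma'$. In this case add $n_z$ nodes whose states, for every $\omega$, are the columns of $\Gamma'e^{As}$, with $w=\zeta=\eta=0$ and an exact initial guess. For the enlarged network, \eqref{interp} holds without its last term, so $\psi$ can be taken time invariant. The added nodes carry no information on $\omega$ and add nothing to the right-hand side of \eqref{solv}.

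Give each node $(i,u)$ the guess zero. At an active node take $\eta_k=-Cx_i(t_k)$ for $t_k<r_{j_i}$, and let all other noise vanish. For every $\omega$, the right-hand side of \eqref{solv} equals
\[
\mathsf C=\sum_i\Big(a|x_i(0)|^2+\int_0^Wg|w_i|^2+\beta Y_{\sigma_i,r_{j_i}}(X_i)\Big).
\]
Before $r_j$, all nodes with $j_i\ge j$ report zero. So $\hat v_j$ depends on $\omega$ only through $\omega_1,\dots,\omega_{j-1}$. Draw $\omega$ uniformly and condition on these letters. For each $i$ with $j_i\ge j$, the active node is then uniform among at least $P$ nodes. The corresponding block of $E_jz_\omega$ thus has variance at least $(1-1/P)\|E_jx_i\|^2$. The mean square error of $\hat v_j$ is at least the sum of these variances. Averaging \eqref{solv} gives
\[
\Big(1-\frac1P\Big)\sum_i\sum_{j\le j_i}\|E_jx_i\|^2\le\mathsf C .
\]
Letting $P\to\infty$ completes Step 1.

\emph{Step 2: There is a division of $[0,W]$ into equal cells such that every family whose tails have nonnegative integral on each cell has value at least $-\epsilon\Xi$, where $\Xi=\sum_i\|X_i\|^2$.}

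Let the cells have length $d<1$, and assume $\Xi>0$. The constants $c_0,c_1,c_2>0$ below depend neither on $d$ nor on the family. Take a Lipschitz function $\varphi$ with values in $[0,1]$ that vanishes at the cell endpoints and equals one on a fraction $1-d$ of each cell. Let $X_i'=(x_i(0),w_i,\varphi\bar\zeta_i)$. Its last component $\zeta_i'$ is Lipschitz. Also $\|X_i'\|\le\|X_i\|$, and $|x_i'-x_i|\le2M\sqrt d\|X_i\|$ by \eqref{M}. For $s$ in a cell $I$, Jensen's inequality and \eqref{M} give
\[
|\zeta_i'(s)|^2\le\frac1d\int_I|\zeta_i|^2,\qquad\ell^2|Sx_i'(s)|^2\ge\frac1d\int_I\ell^2|Sx_i|^2-c_1\sqrt d\|X_i\|^2 .
\]
So the tails of the modified family are at least $-c_1\sqrt d\,\Xi$ everywhere.

Consider the \emph{free family}: it has $n_z$ members with $j_i=p$, any $\sigma_i\in\Sigma_0$, $w_i=\zeta_i=0$, and states equal to the columns of $e^{As}$. All its tails equal $\ell^2\|Se^{As}\|_F^2\ge c_0$. Scale its trajectories by $(2c_1\sqrt d\,\Xi/c_0)^{1/2}$ and append it to the modified family. Step 1 applies to the result. Since $[0,W]$ contains at most $1+W/T_1$ terms of any sequence in $\Sigma$, the two modifications change the value by at most $c_2\sqrt d\,\Xi$. It suffices to take $c_2\sqrt d\le\epsilon$.

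\emph{Step 3: Separation.}

Let $I^1,\dots,I^n$ be the cells from Step 2. To each family associate the number $u=\text{value}+\epsilon\Xi$ and the numbers $v_{jl}=\int_{I^l}\Theta_j$. Families can be merged and scaled, so the vectors $(u,v)$ form a convex cone in a finite-dimensional space. By Step 2, this cone does not meet the open convex cone $\{u<0,\ v_{jl}>0\ \forall j,l\}$. Hence there exist $\nu_0,\nu_{jl}\ge0$, not all zero, such that
\[
\nu_0u\ge\sum_{j,l}\nu_{jl}v_{jl}
\]
for every family. The free family has all $v_{jl}>0$, so $\nu_0>0$, and we normalize $\nu_0=1$. Set $\chi_j=\sum_{i\le j}\nu_{il}$ on $I^l$. For a family with one member, the last inequality is \eqref{cert} with $\delta=-\epsilon$.
\end{proof}

The next lemma turns such approximate certificates into Assumption~\ref{ass}.

\begin{lemma}\label{lem:asm}
Let $\lambda'>\lambda>0$, $0<\gamma'<\gamma$, and $c>0$. Suppose that for all $h>0$, $K\ge1$, and $\epsilon>0$ there exist $\beta'>0$ and multipliers $\chi'_1\le\dots\le\chi'_K$ and $\mu'_1,\dots,\mu'_K$ on $[0,W]$, $W=Kh$, such that for all $j\le K$, $\sigma\in\Sigma$, and $X\in\X$, with $r=jh$,
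\begin{align}
\|C_px\|^2_{[0,r]}+\int_0^W\chi'_jq_X&\le c|x(0)|^2+\gamma'^2\|w\|^2+\beta'Y_{\sigma,r}(X)+\epsilon\|X\|^2,\label{I}\\
|x(r)|^2+\int_0^W\mu'_jq_X&\le ce^{-2\lambda'r}|x(0)|^2+c\int_0^re^{-2\lambda'(r-s)}|w|^2ds+\beta'Y_{\sigma,r}(X)+\epsilon\|X\|^2.\label{II}
\end{align}
Then Assumption~\ref{ass} holds.
\end{lemma}
\begin{proof}
Let $\alpha=c+1$. Fix $W$ so large that, with $\rho=e^{-2\lambda W}$,
\begin{equation}\label{W}
ce^{-2\lambda'W}<\rho,\qquad\gamma'^2+\frac{\alpha c}{2\lambda'W(1-\rho)}<\gamma^2 .
\end{equation}
By Lemma~\ref{lem:base} in the Appendix, there exist a multiplier $\chi_\circ$ and $c_\circ>0$ such that
\begin{equation}\label{base}
\int_0^W\chi_\circ q_X+\|X\|^2\le c_\circ\big(|x(0)|^2+\|w\|^2\big)\qquad\forall X\in\X .
\end{equation}
Let $0<\epsilon\le1/(3c_\circ)$. Choose $K\ge1/\epsilon$ such that $h=W/K$ satisfies $hM^2\|C_p\|^2\le\epsilon$. Then $\|C_px\|^2_{[(j-1)h,jh]}\le\epsilon\|X\|^2$.

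Add this bound and $3\epsilon$ times \eqref{base} to \eqref{I} written for $j-1$, which for $j=1$ holds trivially with $\chi_0'=0$. This gives (A1) with
\[
\chi_j=\chi'_{j-1}+3\epsilon\chi_\circ,\qquad\bar g=\gamma'^2+3\epsilon c_\circ,\qquad\beta=\alpha\beta',\qquad\delta=\epsilon .
\]
Next, add $2\epsilon$ times \eqref{base} to \eqref{II} and multiply by $\alpha$. This gives (A2) with
\[
\mu_j=\alpha(\mu_j'+2\epsilon\chi_\circ),\qquad a_j=\alpha(ce^{-2\lambda'jh}+2\epsilon c_\circ),\qquad g_l=\alpha(ce^{-2\lambda'lh}+2\epsilon c_\circ).
\]
Finally, $\frac1K\sum_{l=0}^{K-1}e^{-2\lambda'lh}\le\epsilon+\frac1{2\lambda'W}$. So (A3) follows from \eqref{W} when $\epsilon$ is small enough.
\end{proof}

\begin{theorem}\label{th:exact}
Let $\lambda,\gamma>0$. The following are equivalent:
\begin{itemize}
\item[(i)] Assumption~\ref{ass} holds;
\item[(ii)] some pair $(\lambda',\gamma')$ with $\lambda'>\lambda$ and $0<\gamma'<\gamma$ is uniformly attainable.
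\end{itemize}
The equivalence persists if the observers in (ii) know all sampling times in advance. If $t\mapsto Se^{At}$ is not periodic, it also persists when (ii) is restricted to time-invariant $\psi$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:suff} shows that (i) implies every version of (ii). Assume (ii), with constant $c$, and fix $h$ and $K$.

By (P2), the task with deadlines $r_j=jh$, maps $E_jx=C_px|_{[(j-1)h,jh)}$, and weights $a=\beta=c$, $g=\gamma'^2$ is solvable on $\Sigma$. By (P1), for each $r=jh$, so is the one-stage task with deadline $r$, map $E_1x=x(r)$, and weights $a=ce^{-2\lambda'r}$, $\beta=c$, $g(s)=ce^{-2\lambda'(r-s)}\mathbf 1_{[0,r]}(s)$. Lemma~\ref{lem:dual} gives \eqref{I} and \eqref{II} with $\beta'=c$, and Lemma~\ref{lem:asm} gives (i). Lemma~\ref{lem:dual} covers both variants of (ii).
\end{proof}

Together with Proposition~\ref{prop:old}, this shows that if the inequalities of \cite[Theorem 2]{FGST} are feasible for $(\lambda',\gamma')$, then Assumption~\ref{ass} holds for all $\lambda<\lambda'$ and $\gamma>\gamma'$.

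For linear plants, the converse needs neither networks nor measurement noise.

\begin{theorem}\label{th:lin}
Let $B=0$ and $\lambda,\gamma>0$. The following are equivalent:
\begin{itemize}
\item[(i)] Assumption~\ref{ass} holds;
\item[(ii)] there exist $\lambda_1>\lambda$, $\gamma_1\in(0,\gamma)$, $c_1>0$, and an observer for \eqref{plant} such that, for $\eta=0$, all $\sigma\in\Sigma$, all initial data and disturbances, and all $r>0$,
\[
\|C_p\tilde z\|_{[0,r]}\le c_1|\tilde z_0|+\gamma_1\|w\|_{[0,r]},\qquad\text{and}\qquad|\tilde z(r)|\le c_1e^{-\lambda_1r}|\tilde z_0|\ \text{ if }w=0;
\]
\item[(iii)] there exist $\lambda_1>\lambda$, $\gamma_1\in(0,\gamma)$, and $c_1>0$ such that, for all $\sigma\in\Sigma$ and $r>0$, each solution of $\dot x=Ax+Nw$ with $Cx(t_k)=0$ for all $t_k<r$ satisfies
\[
\|C_px\|_{[0,r]}\le c_1|x(0)|+\gamma_1\|w\|_{[0,r]},\qquad\text{and}\qquad|x(r)|\le c_1e^{-\lambda_1r}|x(0)|\ \text{ if }w=0.
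\]
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{th:suff} gives (i)$\Rightarrow$(ii). For (ii)$\Rightarrow$(iii), take $\hat z_0=0$. The solutions $x$ and $-x$ produce the same estimate $\hat z$ on $[0,r]$, and $2x=(x-\hat z)-(-x-\hat z)$. The triangle inequality gives (iii).

Assume (iii), and pick $\lambda'\in(\lambda,\lambda_1)$ and $\gamma'\in(\gamma_1,\gamma)$. We verify \eqref{I} and \eqref{II} with zero multipliers, using a compactness argument. Fix $r$, and take all norms on $[0,r]$. Consider sequences $\sigma_n\in\Sigma$ and solutions $x_n$ with $|x_n(0)|^2+\|w_n\|^2=1$ and $Y_{\sigma_n,r}\to0$. Along a subsequence, $\sigma_n$ converges termwise to some $\sigma\in\Sigma$, $w_n$ converges weakly to some $w$, and $x_n$ converges uniformly to a solution $x$ with input $w$. Then $\|w\|\le\liminf\|w_n\|$, and $Cx(t_k)=0$ for each term $t_k<r$ of $\sigma$.

For each $\epsilon>0$ there is therefore $\beta'$ such that, for all $\sigma$ and all solutions,
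\[
\|C_px\|^2\le(c_1|x(0)|+\gamma_1\|w\|)^2+\epsilon(|x(0)|^2+\|w\|^2)+\beta'Y_{\sigma,r}.
\]
Otherwise, normalized counterexamples for $\beta'=n$ would have a limit violating (iii). Young's inequality now gives \eqref{I}, with $c$ independent of $r$ and $\epsilon$.

Next fix $r$ with $c_1e^{-\lambda_1r}<e^{-\lambda'r}$. There is $c_2$ such that, for all $\sigma$ and all solutions,
\[
|x(r)|^2\le e^{-2\lambda'r}|x(0)|^2+c_2(\|w\|^2+Y_{\sigma,r}).
\]
Otherwise, normalized counterexamples for $c_2=n$ would have a limit with $w=0$, $|x(0)|=1$, and $|x(r)|\ge e^{-\lambda'r}$, again violating (iii). Iterate this bound over consecutive intervals of length $r$, and apply \eqref{M}, for a window of length $r$, to the remaining interval. This gives \eqref{II}, with $c$ independent of $h$, $K$, and $\epsilon$. Lemma~\ref{lem:asm} yields (i).
\end{proof}

In \eqref{olddiss}, one function $V$ certifies both the rate and the gain, so the two specifications compete. This competition is not inherent in Problem~\ref{prob}.

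\begin{corollary}\label{cor:rect}
(i) The set of pairs $(\lambda,\gamma)$ satisfying Assumption~\ref{ass} is either empty or of the form $(0,\lambda^\star)\times(\gamma^\star,\infty)$, with $\lambda^\star\le\infty$.

(ii) Suppose that a given plant \eqref{plant} with time-invariant $\psi$ admits a $(\lambda,\gamma_a,c)$-observer and a $(\lambda_b,\gamma',c)$-observer. Then, for every $\gamma>\gamma'$, it admits a $(\lambda,\gamma,c')$-observer for some $c'$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:exact}, the set in (i) is open, and it is preserved by decreasing $\lambda$ or increasing $\gamma$. In the proof of that theorem, \eqref{I} uses only (P2) and \eqref{II} uses only (P1). They may thus come from different observers, which proves (i).

For (ii), let $h=1$. Take the anchors $\xi_n$, $n\ge1$, from the first observer. Let $\hat z^{[n]}$ be the second observer restarted at time $n$ from $\xi_n$, and use \eqref{obs}. Then (P1) follows as in Theorem~\ref{th:suff}, and \eqref{avg} holds with $\alpha=\beta=c$ and $\bar g=\gamma'^2$. By (P1) for the first observer, $\sum_ne_n\le c_1(e_0+\sum_i\mathsf w_i+\sum_i\mathsf n_i)$ with $c_1$ independent of $K$. The squared gain is thus at most $\gamma'^2+cc_1/K$, and it suffices to take $K$ large.
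\end{proof}

The constant $c'$ may be large when $\gamma$ is close to $\gamma'$. The next result concerns a common clock, for which the multipliers can be adapted to the sampling times.

\begin{corollary}\label{cor:clock}
Consider only networks whose nodes share one sequence $\sigma$; these include \eqref{plant}. In Assumption~\ref{ass}, let the multipliers, but not the other unknowns, depend on $\sigma$.

(i) If $\chi_j$ depends only on the sampling times before $(j-1)h$, and $\mu_j$ only on those before $jh$, then Theorem~\ref{th:suff} remains valid.

(ii) If the dependence is unrestricted, then Theorem~\ref{th:exact} holds for observers that know $\sigma$ in advance.
\end{corollary}
\begin{proof}
Stage $j$ of \eqref{rec} uses only the first $j$ multipliers, and Lemma~\ref{lem:rec} uses \eqref{cert} only for the actual sequence. The constants in Theorem~\ref{th:suff} do not depend on the multipliers. This proves (i) and sufficiency in (ii). For necessity, apply Lemma~\ref{lem:dual} with $\Sigma_0=\{\sigma\}$ for each $\sigma$. Since $\beta'=c$, the numbers selected in the proof of Lemma~\ref{lem:asm} do not depend on $\sigma$.
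\end{proof}

\section{LMI-Based Observer Design}\label{sec:lmi}
Assumption~\ref{ass} involves infinitely many trajectories and sampling sequences. We now discretize both, with an explicit error margin.

Fix $h$, $K$, and a multiple $n$ of $K$, and divide $[0,W]$ into cells of length $d=W/n$. Let $\X_n\subset\X$ be the finite-dimensional subspace on which $w$ and $\zeta$ are constant on each cell. Let $\Sigma_n$ be the finite set of lists $(d\lfloor t_k/d\rfloor)_{t_k<W}$, $\sigma\in\Sigma$, with repeated entries retained. Define
\[
\Lambda=W\|C_p\|^2+\alpha+\beta\|C\|^2\Big(1+\frac W{T_1}\Big)+\ell^2\|S\|^2\int_0^W\Big(\chi_K+\sum_{j=1}^K\mu_j\Big).
\]
Take the unknowns of Assumption~\ref{ass}, with multipliers constant on each cell and $\chi_1\le\dots\le\chi_K$, and impose:
\begin{itemize}
\item[(L1)] (A1) and (A2), with $2\delta$ in place of $\delta$, for all $X\in\X_n$ and all lists in $\Sigma_n$;
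\item[(L2)] (A3), and $\bar g,g_l,\chi_j,\mu_j\ge2\delta$ for all $j,l$;
\item[(L3)] $4M^2\sqrt d\,\Lambda\le\delta$.
\end{itemize}
Each inequality in (L1) states that a quadratic form on $\X_n$, affine in the unknowns, is nonnegative. So (L1)--(L3) is a finite system of LMIs, in which $\gamma^2$ can also be a decision variable.

\begin{theorem}\label{th:lmi}
Assumption~\ref{ass} holds with given $h$ and $K$ if and only if (L1)--(L3) is feasible for some multiple $n$ of $K$. In that case it is feasible for all sufficiently large multiples.
\end{theorem}
\begin{proof}
For an instance of (A1) or (A2), let $Q_\sigma(X)$ be the right-hand side minus the left-hand side, with the term in $\delta$ omitted. It has an \emph{input part}, made of the weighted terms in $|x(0)|^2$, $|w|^2$, and $|\zeta|^2$. The remaining terms form the \emph{state part}.

Assume (L1)--(L3). Take $X\in\X$ and $\sigma\in\Sigma$, and let $\sigma_n$ be the rounded list. Rounding moves no sample across a deadline, since the deadlines are multiples of $d$. By \eqref{M}, for any matrix $E$ and $|s-s'|\le d$,
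\[
\big||Ex(s)|^2-|E\bar x(s')|^2\big|\le4M^2\sqrt d\,\|E\|^2\|X\|^2 .
\]
Hence the state parts of $Q_\sigma(X)$ and $Q_{\sigma_n}(\bar X)$ differ by at most $4M^2\sqrt d\,\Lambda\|X\|^2\le\delta\|X\|^2$. The weights are constant on cells, so the input part has no cross term between $\bar X$ and $X-\bar X$. Therefore
\[
Q_\sigma(X)\ge Q_{\sigma_n}(\bar X)+2\delta\|X-\bar X\|^2-\delta\|X\|^2\ge\delta\|X\|^2,
\]
and Assumption~\ref{ass} holds.

Conversely, let Assumption~\ref{ass} hold, and call its margin $3\delta$. Test (A1) and (A2) with $x(0)=0$ and with unit-norm inputs that converge weakly to zero and are supported on a given set of positive measure. The state parts tend to zero, so $\bar g,g_l,\chi_j,\mu_j\ge3\delta$ almost everywhere.

Now replace the multipliers by their cell averages. This preserves their order, their lower bounds, $\Lambda$, and the input parts on $\X_n$. By \eqref{M}, $|Ex|^2$ oscillates by at most $2M^2\sqrt d\|E\|^2\|X\|^2$ on a cell. So averaging the multipliers and rounding the sampling times changes each state part by at most $2M^2\sqrt d\,\Lambda\|X\|^2$. For $n$ large, (L3) holds, and then so does (L1).
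\end{proof}

\begin{remark}
Exactness has a computational price. The size of $\Sigma_n$ can grow exponentially with $W/T_1$. The observer is also heavier than \eqref{old}: it iterates strictly convex linear-quadratic problems, and Theorem~\ref{th:suff} assumes that the fixed points \eqref{fix} are computed exactly. No nonconvex optimization is needed online.
\end{remark}

\section{Examples}\label{sec:ex}
Both examples concern a single plant, and all our bounds are derived analytically.

\begin{example}
Consider the oscillator of \cite[Example 1]{FGST},
\[
\dot z_1=z_2+w,\qquad\dot z_2=-4z_1,\qquad y=z_1,\qquad C_p=I,\qquad T_2=0.41 .
\]
The design reported there, which also limits the norm of $L$, has $\lambda=0.05$ and $\gamma=36$. We show that for every $T_1\in(0,T_2]$,
\[
\lambda^\star=\infty,\qquad1\le\gamma^\star<1.5 .
\]

We use item (iii) of Theorem~\ref{th:lin}. The solution $x\equiv(0,1)$, $w\equiv-1$ has zero output, so $\gamma^\star\ge1$. If $w=0$ and $r>2T_2$, then $x_1$ has two zeros less than $\pi/2$ apart, and $x=0$. Hence the rate condition holds for every $\lambda_1$.

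For the gain, use controllability to extend $x$ to $[-0.01,0]$, with $x(-0.01)=0$ and added input energy $O(|x(0)|^2)$. Let $\vartheta$ be the last sampling time before $r$, or $-0.01$ if there is none. Set $u=\|w\|_{[-0.01,\vartheta]}$ and $v=\|w\|_{[\vartheta,r]}$.

The function $f=-x_2/4$ satisfies $\dot f=x_1$ and $\ddot f+4f=w$. The interval $[-0.01,\vartheta]$ splits into pieces of length at most $0.42$, at whose ends $\dot f=0$. Expand $f$ in a cosine series on each piece. The frequencies $\omega$ lie in $\{0\}\cup[7.4,\infty)$, where
\[
\omega^2+16\le(\omega^2-4)^2,\qquad\omega\le0.15\,|\omega^2-4| .
\]
Thus $\|x\|\le u$ and $\|x_1\|\le0.15u$ on $[-0.01,\vartheta]$. Consequently $x_2(\vartheta)^2=-8\int_{-0.01}^\vartheta x_1x_2\le1.2u^2$.

We also have $x_1(\vartheta)=0$ and $r-\vartheta\le0.42$. The two columns of $e^{As}$ have norms at most $2$ and $1$. So $\|x\|_{[\vartheta,r]}\le\sqrt{0.504}\,u+0.84v$, and
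\[
\|x\|^2_{[0,r]}\le(1+0.504+0.84^2)(u^2+v^2)\le2.21(u^2+v^2).
\]
Item (iii) holds with $\gamma_1=\sqrt{2.21}<1.5$.
\end{example}

\begin{example}
This example isolates the benefit of re-evaluating $\psi$. Let $b\ge1$, $a=e^{-2b}/(2b^2)$, $\ell=T_2=1$, $T_1\in(0,1]$, and
\[
\dot z_1=bz_1+w,\qquad\dot z_2=-az_2+a\psi(z_1),\qquad y=z_1,\qquad C_p=(0\ \ 1).
\]

\emph{Upper bound.} We claim that Assumption~\ref{ass} holds for $\gamma=1.1/b$ and every $\lambda\in(0,a/2)$. We apply Lemma~\ref{lem:asm}. With $r=jh$, let $\chi_j'(s)$ equal $1+2a$ for $s\le r-1$, equal $(1+2a)a$ for $r-1<s\le r$, and vanish for $s>r$. These multipliers are nondecreasing in $j$.

The kernel $ae^{-as}$ has integral $1$ on $[0,\infty)$ and at most $a$ on $[0,1]$. So
\[
\|x_2\|_{[0,r]}\le\frac{|x_2(0)|}{\sqrt{2a}}+\|\zeta\|_{[0,(r-1)_+]}+a\|\zeta\|_{[(r-1)_+,r]} .
\]
Let $\vartheta\ge r-1$ be the last sampling time before $r$, or $0$ if there is none. The Cauchy--Schwarz inequality with weights $(a,1,a)$ gives
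\[
\|x_2\|^2_{[0,r]}+\int_0^W\chi_j'q_X\le(1+2a)\Big(\frac{x_2(0)^2}{2a^2}+\|x_1\|^2_{[0,\vartheta]}+a\|x_1\|^2_{[\vartheta,r]}\Big).
\]
Expanding $w^2=(\dot x_1-bx_1)^2$ on $[0,\vartheta]$, and using variation of constants on $[\vartheta,r]$, we obtain
\[
b^2\|x_1\|^2_{[0,\vartheta]}\le\|w\|^2_{[0,\vartheta]}+bx_1(\vartheta)^2,\qquad\|x_1\|^2_{[\vartheta,r]}\le2e^{2b}\big(x_1(\vartheta)^2+\|w\|^2_{[\vartheta,r]}\big).
\]
Now $2ae^{2b}=b^{-2}$ and $x_1(\vartheta)^2\le|x(0)|^2+Y_{\sigma,r}(X)$. Hence \eqref{I} holds with $\gamma'=\sqrt{1+2a}/b<1.1/b$.

For \eqref{II}, take $\lambda'=a/2$ and $\mu_j'(s)=ae^{-a(r-s)}\mathbf 1_{[0,r]}(s)$. From $\frac d{ds}x_2^2\le-ax_2^2+a\zeta^2$ we get
\[
x_2(r)^2+\int_0^W\mu_j'q_X\le e^{-ar}x_2(0)^2+\int_0^r\mu_j'x_1^2 .
\]
For $s\le r$, variation of constants from the last sample gives
\[
x_1(s)^2\le2e^{2b}\big(\mathbf 1_{[0,1]}(s)|x(0)|^2+Y_{\sigma,r}(X)+\|w\|^2_{[(s-1)_+,s]}\big).
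\]
Using this bound in the last integral and for $x_1(r)^2$ gives \eqref{II}. The claim follows.

\emph{Lower bound for output injection.} Consider any observer of the form
\begin{equation}\label{inj}
\dot{\hat z}=A\hat z+B\psi(S\hat z+u_1)+u_2,\qquad\hat z(t_k^+)=\hat z(t_k)+u_{3,k},
\end{equation}
with $u_1,u_2$ locally integrable. The corrections are generated from the sampling times and the errors $y_k-C\hat z(t_k)$ by a causal law that does not depend on $\psi$. The law may be dynamic, time varying, and nonlinear. This class contains \eqref{old} and impulsive observers with timer-dependent gains, whenever the gains are designed from the matrices and $\ell$. Suppose that \eqref{inj} has $\mathcal L_2$-gain at most $\gamma$, for $\tilde z_0=0$ and $\eta=0$, for every time-invariant $1$-Lipschitz $\psi$. We claim that
\[
\gamma\ge e^{-2a}\Phi,\qquad\Phi=\frac{e^b-1-b}{b^2}.
\]

Let $t_k=k$ and $z(0)=\hat z(0)=(R,0)$. The corrections and the signal $f=\tilde z_1-u_1$ depend neither on $\psi$ nor on $R$. If $w=\pm1$ on $(k,k+1)$, then on that interval
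\[
f(t)=f_0(t)\pm\frac{e^{b(t-k)}-1}{b},
\]
where $f_0$ does not depend on the sign. We can thus choose the signs successively so that $\int_k^{k+1}|f|\ge\Phi$ for all $k\ge0$.

Half the difference between the errors $\tilde z_2$ obtained for $\psi$ and for $-\psi$ is
\[
v(t)=a\int_0^te^{-a(t-s)}\big(\psi(z_1)-\psi(z_1-f)\big)ds .
\]
Hence $\|v\|_{[0,T]}\le\gamma\sqrt T$ for all $T$. Take a continuous, compactly supported $\Delta$ with $|\Delta|\le1$. Let $\psi'(y)=\Delta(b^{-1}\ln(y/R))$ for $y>0$, and $\psi(y)=0$ for $y\le0$. The function $z_1(t)-Re^{bt}$ does not depend on $R$. So, as $R\to\infty$, the increment $\psi(z_1)-\psi(z_1-f)$ tends to $\Delta f$, and it is dominated by $|f|$.

Now let $\Delta\to\operatorname{sign}f$ almost everywhere on $[0,T]$. The bound $\gamma\sqrt T$ then applies to the function
\[
a\int_0^te^{-a(t-s)}|f(s)|\,ds\ge e^{-2a}\big(1-e^{-a\lfloor t\rfloor}\big)\Phi .
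\]
Letting $T\to\infty$ proves the claim.

The ratio between the two bounds tends to infinity with $b$. For $b=10$, the observer \eqref{obs} guarantees $\gamma=0.11$ for every $1$-Lipschitz $\psi$, while no observer of the form \eqref{inj} guarantees $\gamma\le220$. In particular, the inequalities of \cite[Theorem 2]{FGST} are infeasible for $\gamma\le220$.
\end{example}

\section{Conclusion}
We gave a convex condition, and a corresponding observer, for estimating the state of a Lipschitz plant from sporadic samples with prescribed decay rate and $\mathcal L_2$-gain. Up to arbitrarily small changes of these two numbers, the condition is exact for linear plants and for guarantees that are uniform over networks, and it covers every pair certified by the matrix inequalities of \cite{FGST}. The improvement in gain can be arbitrarily large.

Two cases are not settled here: necessary conditions for an individual nonlinear plant, and for networks with a common clock whose sampling times are not known in advance.

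\appendix
\begin{lemma}\label{lem:M}
Let $b_0=\|(B\ \ N)\|$. The bounds \eqref{M} hold with
\[
M=e^{\|A\|W}\big(1+b_0+b_0\sqrt W\big)\big(1+\|A\|\sqrt W\big).
\]
\end{lemma}
\begin{proof}
Variation of constants gives $|x(s)|\le M_0\|X\|$, with $M_0=e^{\|A\|W}(1+b_0\sqrt W)$. Integrating the differential equation then gives
\[
|x(s)-x(s')|\le\big(\|A\|M_0\sqrt W+b_0\big)\sqrt{|s-s'|}\,\|X\| .
\]
The integral from $0$ of $B(\zeta-\bar\zeta)+N(w-\bar w)$ vanishes at the cell endpoints, so it is bounded by $b_0\sqrt d\|X\|$. By Gr\"onwall's inequality, $|x(s)-\bar x(s)|\le e^{\|A\|W}b_0\sqrt d\|X\|$. Each of the three constants is at most $M$.
\end{proof}

\begin{lemma}\label{lem:base}
For each $W>0$, there exist a multiplier $\chi_\circ$ and $c_\circ>0$ satisfying \eqref{base}.
\end{lemma}
\begin{proof}
Let $\omega=2\|A\|+2\|B\|^2+\|N\|^2+\ell^2\|S\|^2$. Young's inequality gives
\[
\frac d{ds}|x|^2+q_X+\frac12|\zeta|^2\le\omega|x|^2+|w|^2 .
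\]
Multiply by $\chi_\circ(s)=4e^{\omega(W-s)}$ and integrate over $[0,W]$ to obtain
\[
\int_0^W\chi_\circ q_X+2\|\zeta\|^2\le4e^{\omega W}\big(|x(0)|^2+\|w\|^2\big).
\]
Thus \eqref{base} holds with $c_\circ=4e^{\omega W}+1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DT} Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68:101590, 2022.

\bibitem{Etienne19} L.~Etienne, L.~Hetel, and D.~Efimov. Observer analysis and synthesis for perturbed Lipschitz systems under noisy time-varying measurements. \emph{Automatica}, 106:406--410, 2019.

\bibitem{Etienne17} L.~Etienne, L.~Hetel, D.~Efimov, and M.~Petreczky. Observer synthesis under time-varying sampling for Lipschitz nonlinear systems. \emph{Automatica}, 85:433--440, 2017.

\bibitem{FGST} F.~Ferrante, F.~Gouaisbaut, R.~G. Sanfelice, and S.~Tarbouriech. $\mathcal L_2$ state estimation with guaranteed convergence speed in the presence of sporadic measurements. \emph{IEEE Transactions on Automatic Control}, 64(8):3362--3369, 2019. Numbering refers to the extended version, arXiv:1811.01465.

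\bibitem{FS} F.~Ferrante and A.~Seuret. Observer design for linear aperiodic sampled-data systems: A hybrid systems approach. arXiv:2102.10652, 2021.

\bibitem{Hassibi} B.~Hassibi, A.~H. Sayed, and T.~Kailath. \emph{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.

\bibitem{Kamaldar} M.~Kamaldar. Nonlinear moving-horizon estimation using state- and control-dependent models. arXiv:2604.00309, 2026.

\bibitem{Karafyllis} I.~Karafyllis and C.~Kravaris. From continuous-time design to sampled-data design of observers. \emph{IEEE Transactions on Automatic Control}, 54(9):2169--2174, 2009.

\bibitem{KS} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

\bibitem{Kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22:77--108, 1934.

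\bibitem{Lin} M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew. Online algorithms for geographical load balancing. In \emph{Proceedings of the International Green Computing Conference}, 2012.

\bibitem{MT} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 3(3):301--319, 1993.

\bibitem{Mirkin} L.~Mirkin. Intermittent redesign of analog controllers via the Youla parameter. arXiv:1510.00184, 2015.

\bibitem{Raff} T.~Raff, M.~K\"ogel, and F.~Allg\"ower. Observer with sample-and-hold updating for Lipschitz nonlinear systems with nonuniformly sampled measurements. In \emph{Proceedings of the American Control Conference}, pages 5254--5257, 2008.

\bibitem{Schiller} J.~D. Schiller and M.~A. M\"uller. Robust stability of moving horizon estimation for continuous-time systems. arXiv:2305.06614, 2023.

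\bibitem{Sferlazza} A.~Sferlazza, S.~Tarbouriech, and L.~Zaccarian. Time-varying sampled-data observer with asynchronous measurements. \emph{IEEE Transactions on Automatic Control}, 64(2):869--876, 2019.

\bibitem{Sun} W.~Sun, K.~M. Nagpal, and P.~P. Khargonekar. $\mathcal H_\infty$ control and filtering for sampled-data systems. \emph{IEEE Transactions on Automatic Control}, 38(8):1162--1175, 1993.
\end{thebibliography}
\end{document}
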